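# On the Local Minimizers of the Mollified Irrigation Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mollified irrigation cost of Bressan, Vecchiato and Zikatanov, in the version where the kernel is maximized along each path. Let $d\ge2$, $0<\alpha<1$, and let the kernel satisfy $J(r)\le e^{-c_0r}$. Among probability measures on the unit ball with first moment at least $1/(4d)$, the worst ratio between a local and a global minimum is $\varepsilon^{-\min\{1,\,d(1-\alpha)\}}$, up to a power of $|\ln\varepsilon|$. For each small $\varepsilon$ we also construct a measure with at least $\exp(\varepsilon^{-d}|\ln\varepsilon|^{-C})$ local minimizers.

## 1 Introduction

The purpose of this paper is to determine how far from optimal a local minimizer of a mollified irrigation cost can be.

Transport networks with concave costs go back to Gilbert [5]. The theory for general measures was developed in [8, 11] and is presented in [1]. A common numerical strategy is to run a descent method on a regularized functional, as in [9]. Computations with related models can stop at non-optimal networks [2] and can depend on the initial guess [4].

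Bressan, Vecchiato and Zikatanov [3] regularize the Lagrangian cost by letting paths at distance of order $\varepsilon$ share their multiplicity. They prove existence of global minimizers and $\Gamma$-convergence. One of their motivations is that regularization might leave fewer local minima to trap a descent algorithm. We are not aware of any quantitative result on this point.

Let $\mathcal R(\varepsilon)$ be the supremum of the ratios between a local and a global minimum, over probability measures on the unit ball with first moment at least $1/(4d)$. Assume $d\ge2$, $0<\alpha<1$, and the condition **(J)** below, which covers the kernels $e^{-r}$ and $(1-r)_+$ of [3]. For small $\varepsilon$ we prove that
$$
|\ln\varepsilon|^{-C}\,\varepsilon^{-\beta}\ \le\ \mathcal R(\varepsilon)\ \le\ C\,\varepsilon^{-\beta},\qquad \beta\doteq\min\{1,\ d(1-\alpha)\}. \tag{1.1}
$$
We also show that a single measure can have $\exp(\varepsilon^{-d}|\ln\varepsilon|^{-C})$ local minimizers. In both examples the measure depends on $\varepsilon$.

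The upper bound comes from a dilation, in the spirit of Maxwell's formula for locally minimal networks (see [6]). The lower bound exploits the fact that an atom of mass $m$ pulls on a nearby branch with force $m^\alpha\gg m$. Many tiny atoms can thus hold a heavy branch along a very long spiral.

Kohn and Sternberg [7] obtain local minimizers from $\Gamma$-convergence by showing that a constrained minimizer does not touch the constraint. We follow this scheme, but their theorem does not apply, because our trees vary with $\varepsilon$. Instead we cut the plan at points near the vertices, with errors smaller than every power of $\varepsilon$. For the unmollified length functional, a cutting of edges is used in [10, Section 4].

Section 2 recalls the setting and Section 3 proves the upper bound. Sections 4 and 5 introduce pinned trees and an associated finite dimensional problem. In Section 6 we find a local minimizer near every pinned tree. Section 7 contains the two examples.

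## 2 Review of the mollified irrigation cost

Throughout, $d\ge 2$, $0<\alpha<1$, and $\mu$ is a probability measure on $\mathbb R^d$. An **irrigation plan** is a measurable map $\chi:[0,1]\times\mathbb R_+\to\mathbb R^d$ whose paths $\chi(\theta,\cdot)$ start at the origin, are 1-Lipschitz, and stop at a finite time $T(\theta)$. We write $\chi\in\mathcal{IP}(\mu)$ if the final points have law $\mu$, and $\chi\in\mathcal{IP}_C$ if $\int T\,d\theta\le C$. Convergence of plans means locally uniform convergence of a.e. path.

We assume:

**(J)** $J:\mathbb R_+\to[0,1]$ is nonincreasing and Lipschitz, $J(0)=1$, and $J(r)\le e^{-c_0r}$ for some $c_0>0$.

As in [3, Section 3], set
$$
W(x,\chi)\doteq\int_0^1 J\Big(\frac1\varepsilon\min_t|\chi(\theta,t)-x|\Big)d\theta,\qquad 
\mathcal E(\chi)\doteq\int_0^1\!\!\int_0^\infty W(\chi(\theta,t),\chi)^{\alpha-1}|\dot\chi|\,dt\,d\theta,
$$
and $\mathcal I_\varepsilon(\mu)\doteq\inf_{\mathcal{IP}(\mu)}\mathcal E$. This cost never exceeds the unmollified one. For a tree with edge lengths $\ell_e$ and fluxes $a_e$, the latter is $\sum_e a_e^\alpha\ell_e$.

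**Theorem 2.1** ([1, Theorem 3.28], [3, Theorem 2.7 and Proposition 3.2]). *Every sequence $\chi_n\in\mathcal{IP}(\mu)\cap\mathcal{IP}_C$, parameterized by arc length, has a subsequence which converges, after relabeling the particles, to some $\chi\in\mathcal{IP}(\mu)\cap\mathcal{IP}_C$. Along this subsequence, $\mathcal E(\chi)\le\liminf\mathcal E(\chi_n)$.*

**Definition 2.2.** A plan $\chi\in\mathcal{IP}(\mu)$ of finite cost is a **local minimizer** if $\mathcal E(\chi)\le\mathcal E(\chi')$ for all $\chi'\in\mathcal{IP}(\mu)$ with $\|\chi'-\chi\|_\infty$ sufficiently small. It is **robust** if this holds whenever $\|W(\cdot,\chi')-W(\cdot,\chi)\|_\infty$ is sufficiently small.

The second property implies the first. It also implies local minimality for the convergence in $\mathcal{IP}_C$ used in [3]. Indeed, outside a set of particles of measure $2C/t$, both plans have stopped by time $t$. Hence this convergence yields uniform convergence of the multiplicities.

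Let $\mathcal M$ be the set of probability measures on $\overline B(0,1)$ with $\int|x|\,d\mu\ge 1/(4d)$. We define
$$
\mathcal R(\varepsilon)\doteq\sup\big\{\mathcal E(\chi)/\mathcal I_\varepsilon(\mu)\,;\ \mu\in\mathcal M,\ \chi\in\mathcal{IP}(\mu)\text{ is a local minimizer}\big\}.
$$

We also use **families**, that is, finite measures $\eta$ on rectifiable curves with arbitrary endpoints. Their multiplicity and cost are given by the same formulas. We denote by $\nu$ the arc length measure integrated over the family, and by $\xi$ the unit tangent. Thus $\nu$ is a measure on pairs $(x,\xi)$. The energy measure is $dE\doteq W^{\alpha-1}d\nu$. Three facts are immediate.

- Adding or prolonging curves does not decrease $W$.
- If $\Phi$ is 1-Lipschitz, then $W(\Phi(x),\Phi\eta)\ge W(x,\eta)$, so $\mathcal E(\Phi\eta)\le\mathcal E(\eta)$.
- Multiplying the weights of some curves by $\vartheta\in(0,1]$ multiplies the cost by at most $1/\vartheta$.

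Constants $c,C>0$ depend only on $d,\alpha,J$.

## 3 An upper bound for local minimizers

**Theorem 3.1.** *Assume* **(J)**. *Then $\mathcal R(\varepsilon)\le C\varepsilon^{-\beta}$ for $0<\varepsilon\le1$.*

**Proof. 1.** Let $\chi$ be a local minimizer for $\mu\in\mathcal M$. The map $x\mapsto x-\min\{t,(|x|-1)_+\}\,x/|x|$ is 1-Lipschitz and moves points by at most $t$. It strictly shortens every path which leaves the closed unit ball. Hence a.e. path stays in this ball.

**2.** Partition $\mathbb R^d$ into cubes $Q$ of diameter $c_1\varepsilon$, where $J(2c_1)\ge1/2$. Replace each path by $(1-t)\chi(\theta,\cdot)$, followed by the radial segment to its original endpoint. The contracted parts cost at most $(1-t)\mathcal E(\chi)$. If $t\le c_1\varepsilon$, the multiplicity on a segment ending in $Q$ is at least $\mu(Q)/2$. The segments thus cost at most $2t\sum\mu(Q)^\alpha$. By local minimality and Hölder's inequality,
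$$
\mathcal E(\chi)\le 2\sum_Q\mu(Q)^\alpha\le C\varepsilon^{-d(1-\alpha)}. \tag{3.1}
$$
Since $W\le1$, we have $\mathcal I_\varepsilon(\mu)\ge\int|x|\,d\mu\ge1/(4d)$. This gives $\mathcal R(\varepsilon)\le C\varepsilon^{-d(1-\alpha)}$.

**3.** Take any $\chi'\in\mathcal{IP}(\mu)$, which we may project onto the unit ball. Let $m_Q\ge\mu(Q)$ be the mass of its paths meeting $Q$, and let $S=\sum m_Q^\alpha<\infty$. On the $\varepsilon$-neighborhood $Q^+$ of $Q$,
$$
W(\cdot,\chi')\le\widehat m_Q\doteq C\sum_{Q'}e^{-c_0\operatorname{dist}(Q,Q')/\varepsilon}m_{Q'},\qquad\text{and}\qquad\sum_Q\widehat m_Q^{\,\alpha}\le CS .
$$
If $0\notin Q^+$, the energy in $Q^+$ is at least $\varepsilon\, m_Q\widehat m_Q^{\,\alpha-1}$. Hölder's inequality gives
$$
S\le C+C\big(\mathcal E(\chi')/\varepsilon\big)^\alpha S^{1-\alpha}.
$$
Hence $S\le C\mathcal E(\chi')/\varepsilon$, and (3.1) yields $\mathcal R(\varepsilon)\le C/\varepsilon$. ∎

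**Remark 3.2.** For the kernel $J(r)=1/(1+r)$, the multiplicity on the added segments is at least $J(2/\varepsilon)$. Step 2 then gives $\mathcal R(\varepsilon)\le(1+2/\varepsilon)^{1-\alpha}$. A decay assumption is therefore needed for the lower bound in (1.1).

## 4 Pinned trees

From now on **(J)** holds and $\varepsilon$ is sufficiently small, depending only on $d,\alpha,J$. With $L\doteq|\ln\varepsilon|$, we use the increasing scales
$$
\lambda=\varepsilon L^2\ \ll\ r_0=\varepsilon L^4\ \ll\ \Delta=RL^{-3}\ \ll\ R=r_0L^{30/(1-\alpha)}\ \ll\ \rho=RL^2\ \ll\ H=RL^3\ \ll\ h=RL^4,
$$
and the small numbers
$$
\sigma=L^{-3/(1-\alpha)},\qquad \kappa=L^{-k},\qquad\tau=e^{-L^{3/2}}.
$$
Here $k=k(\alpha)$ is large. Each of our finitely many requirements on $\kappa$ bounds it by a negative power of $L$.

A quantity is **negligible**, written $\mathcal N$, if it is $O(\varepsilon^n)$ for every $n$, uniformly over the trees considered. In a family of mass at most 1, the curves at distance $\ge\lambda$ from $x$ contribute at most $\tau^2$ to $W(x)$.

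**Definition 4.1.** Let $\Gamma\subset\overline B(0,1)$ be a finite tree with straight edges, rooted at the origin, and let $\mu$ be a probability measure on its vertices. The flux $a_e$ is the mass downstream of the edge $e$. We call $(\Gamma,\mu)$ a **pinned tree** if the following hold.

**(T1)** Every edge has length $\ell_e\ge h$, and disjoint edges have distance $\ge h$.

**(T2)** The mass reaching each vertex $v$ splits into a major part $a_1$ and a minor part $a_2$, with $\varepsilon^{d/\alpha}\le a_2\le\kappa a_1$. We set $w_v\doteq a_2^\alpha$. The vertex has one of four types.

| Type | Major part | Minor part |
|---|---|---|
| root | leaves along an edge | stops at $v=0$ |
| pin | continues, deflected by an angle $\varphi_v\le L^{-1}(a_2/a_1)^\alpha$ | stops at $v$ |
| fork | continues straight | leaves along a perpendicular edge, the *stalk* |
| anchor | stops at $v$ | stops, or continues with deflection $\le\pi/3$ |

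**(T3)** Both edges leaving a fork $v$ have length $\le hL$. The stalk ends at an anchor. The other edge ends at a pin $v^+$ with $w_{v^+}\ge10w_v$.

Adjacent edges thus form angles $\ge\pi/2$, and there are at most $\varepsilon^{-d}$ vertices.

For an edge $e$ leaving $v$ in the unit direction $u$, write $x=v+su+y$ with $y\perp u$. Define the cylinder
$$
D_e\doteq\{\rho/2\le s\le\ell_e-\rho/2,\ |y|\le6\rho\}.
$$
The **ports** of $e$ are two points $P_e,P_e'$ with $|y|\le R$, and with $s\in[\rho,2\rho]$ and $\ell_e-s\in[\rho,2\rho]$ respectively. We call $|y|$ the **displacement** of a port.

A choice of ports determines three points $P_0,P_1,P_2$ at each vertex $v$. The point $P_0$ is the port of the incoming edge, or $v$ at the root. For $i=1,2$, the point $P_i$ is the port through which $a_i$ leaves, or $v$ if $a_i$ stops.

A family is **admissible at $v$** if it consists of curves of mass $a_i$ from $P_0$ to $P_i$, $i=1,2$. Let $I_v$ be the infimum of the costs of these families. We shall compare it with
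$$
g_v\doteq a_1^\alpha|P_1-P_0|+a_2^\alpha\operatorname{dist}(P_2,[P_0,P_1]).
$$

**Proposition 4.2.** *Consider a family of mass at most 1 whose curves start at distance $\ge T$ from a closed set $S$, where $0<T\le1$. If the curves meeting $S$ have mass at least $m\ge\tau$, then*
$$
E\big(\{0<\operatorname{dist}(\cdot,S)<T\}\big)\ge m^\alpha(T-r_0).
$$

**Proof.** Let $m(t)\in[m,1]$ be the mass of the curves coming within distance $t$ of $S$. They all reach the level $\operatorname{dist}(\cdot,S)=t$, where $W\le(1+\tau)m(t+\lambda)$. Since $z^{1-\alpha}\ge1+\ln z$ for $0<z\le1$, the energy is at least
$$
\int_0^T \frac{m(t)\,dt}{[(1+\tau)m(t+\lambda)]^{1-\alpha}}\ \ge\ m^\alpha\int_0^T\Big(1-\tau-\ln\frac{m(t+\lambda)}{m(t)}\Big)dt\ \ge\ m^\alpha\Big(T-\tau-\lambda\ln\frac1m\Big).
$$
Finally, $\tau+\lambda L^{3/2}\le r_0$. ∎

**Proposition 4.3.** *(i) For every choice of ports, $|I_v-g_v|\le Cr_0w_v$.*

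*(ii) Suppose the ports at $v$ have displacement $\le\Delta$, and $\eta$ is admissible with $\mathcal E(\eta)\le I_v+r_0w_v$. Let $e$ be an edge at $v$, let $x\in D_e\cap B(v,4\rho)$, and let $|x'-x|\le2\lambda$. Then $W(x',\eta)\le2a_e$. If $|y(x)|\ge R$, then $W(x',\eta)\le\sigma a_e/2$.*

**Proof. 1.** Put $a=a_1+a_2$, $f=\operatorname{dist}(\cdot,[P_0,P_1])$, $\ell_1=|P_1-P_0|$ and $\ell_2=f(P_2)$. By the choice of $\kappa$, we have $a_1^{\alpha-1}a_2\ell_1\le r_0w_v$. Joining $P_2$ to the nearest point of $[P_0,P_1]$ gives $I_v\le g_v+r_0w_v$.

Let $\eta$ be admissible with $\mathcal E(\eta)\le I_v+r_0w_v$. We have $W\le a$ and
$$
a^{\alpha-1}a_1\ell_1\ge a_1^\alpha\ell_1-r_0w_v.
$$
A curve from $P_0$ to $P_1$ which reaches $\{f\ge\lambda\}$ has length at least $\ell_1+c\lambda^2/\rho$. Such curves therefore have mass at most $C(\rho/\lambda)^2\kappa^\alpha a$. For $k$ large, it follows that $a^{\alpha-1}\le(r_0/\rho)W^{\alpha-1}$ on $\{f\ge2\lambda\}$. Hence
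$$
\mathcal E(\eta)\ge a_1^\alpha\ell_1-r_0w_v+(1-r_0/\rho)\,E(\{f\ge2\lambda\}). \tag{4.1}
$$
Proposition 4.2, applied in $B(P_2,\ell_2-2\lambda)$ when this ball is nonempty, gives $E(\{f\ge2\lambda\})\ge w_v(\ell_2-Cr_0)$. This proves (i). From (4.1) we also obtain
$$
E(\{f\ge2\lambda\})\le w_v(\ell_2+Cr_0). \tag{4.2}
$$

**2.** We claim that $W\le2a_2$ on $\{f\ge\Delta\}$. Let $m$ be the mass reaching $\{f\ge\Delta-\lambda\}$; we may assume $m\ge a_2$. Apply Proposition 4.2 in the disjoint sets $\{2\lambda<f<\Delta-\lambda\}$ and $B(P_2,\ell_2-\Delta)$. By (4.2),
$$
m^\alpha(\Delta-Cr_0)\le w_v(\Delta+Cr_0),
$$
and the claim follows.

**3.** We claim that $W(z)\le\sigma a_2/2$ whenever
$$
f(z)\ge\Delta,\qquad f(z)+|z-P_2|\ge\ell_2+\Delta. \tag{4.3}
$$
Let $t=\min\{\ell_2,f(z)-\Delta/2\}$. The sets $\{2\lambda<f<t\}$, $B(P_2,\ell_2-t)$ and $B(z,\Delta/2)$ are disjoint subsets of $\{f\ge2\lambda\}$. By Proposition 4.2, the first two carry energy at least $w_v(\ell_2-Cr_0)$. Hence the third carries at most $Cr_0w_v$. Applying Proposition 4.2 to $\overline B(z,\lambda)$, we get
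$$
W(z)\le(Cr_0/\Delta)^{1/\alpha}a_2+2\tau\le\sigma a_2/2.
$$

**4.** If $e$ carries the major part, then $W\le a\le2a_e$. Moreover, $[P_0,P_1]$ lies within $2\Delta$ of the line containing $e$. For $|y(x)|\ge R$, step 2 then gives $W(x')\le2a_2\le\sigma a_e/2$.

If $e$ carries only the minor part, then $[P_0,P_1]$ lies in $\{s\le\Delta\}$ and passes within $\Delta$ of $v$. Thus $f(x')\ge s(x')-\Delta\ge\Delta$, and step 2 applies. Also $\ell_2\le s(P_2)+2\Delta$. For $|y(x)|\ge R$,
$$
|x'-P_2|\ge s(P_2)-s(x')+cR^2/\rho .
$$
Since $R^2/\rho=L\Delta$, the point $x'$ satisfies (4.3). ∎

## 5 A finite dimensional problem

For a choice $\mathbf P$ of all ports of a pinned tree, define
$$
G(\mathbf P)\doteq\sum_e a_e^\alpha|P_e'-P_e|+\sum_vI_v,\qquad G_*\doteq\inf_{\mathbf P}G(\mathbf P).
$$
Since $I_v\le C\rho a_1^\alpha$,
$$
G_*=\big(1+O(L^{-2})\big)\sum_ea_e^\alpha\ell_e\le C\varepsilon^{-d}. \tag{5.1}
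$$

**Proposition 5.1.** *If $G(\mathbf P)\le G_*+\mathcal N$, then all displacements are at most $\Delta$.*

**Proof.** We move ports perpendicularly to their edges. By Proposition 4.3, at each affected vertex we may replace $I_v$ by $g_v$, with error $Cr_0w_v$.

A **strand** is a maximal chain of edges followed by the major part through pins and forks, starting at the root or at an anchor. Every strand ends at an anchor. Every edge is a stalk or belongs to a strand.

**1.** Let $P$ be a port of $e$ at the root or at an anchor $v$, and let $P'$ be the other port of $e$. At an anchor the angle is obtuse, so $\operatorname{dist}(P_2,[P_0,v])=|P_2-v|$. In either case $g_v$ depends on $P$ only through the term $|P-v|$, with a coefficient comparable to $a_e^\alpha$. Moving $P$ onto $e$ therefore shows that
$$
|y_P|^2/\rho\le Cr_0+C|y_{P'}|^2/h. \tag{5.2}
$$

**2.** Fix a strand. Let $d_0$ be the larger displacement of its two extreme ports, and take $r\ge d_0$. At each port of the strand, replace $y$ by its projection $y-p$ onto $\overline B(0,r)$. For a pin or fork $v$, let $t_v$ be the larger value of $|p|$ at its ports $P_0,P_1$.

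Consider consecutive ports $P,P'$. Since the ball is convex, the projection decreases $|y-y'|^2$ by at least $|p-p'|^2$. Expanding $|P-P'|^2$, we see that $|P-P'|$ increases by at most
$$
C\varphi\,(|p|+|p'|)-c\,|p-p'|^2/|P-P'|. \tag{5.3}
$$
Here $\varphi=\varphi_v$ if a pin $v$ lies between the two ports, and $\varphi=0$ otherwise.

The distance $\operatorname{dist}(P_2,[P_0,P_1])$ increases by at most $t_v$. We claim that at a pin, where $P_2=v$, it increases by at most
$$
-t_v/2+C(r_0+|p-p'|). \tag{5.4}
$$
It suffices to consider $t_v\ge K(r_0+|p-p'|)$, with $K$ a large constant. For some unit vector $n$, both $p,p'$ are then $t_v(n+O(1/K))$, and both $y,y'$ are $(r+t_v)(n+O(1/K))$.

Let $v+z$ be the point of $[P_0,P_1]$ nearest to $v$. The segment makes an angle $o(1)$ with the two edges, and $\rho\varphi_v\le r_0$. Hence $z=(r+t_v)(n+O(1/K))$. This point moves by $-t_v(n+O(1/K))$, which proves (5.4).

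**3.** We add these estimates. By (T2), the first term in (5.3) contributes at most $Cw_vt_v/L$. Since $\mathbf P$ is almost minimal,
$$
\frac13\sum_{\rm pins}w_vt_v+c\sum a^\alpha\frac{|p-p'|^2}{|P-P'|}
\le\sum_{\rm forks}w_vt_v+C\sum_{\rm pins}w_v|p-p'|+Cr_0M(r)+\mathcal N.
$$
Here $M(r)\doteq\sum_{t_v>0}w_v$. The second sum runs over consecutive ports, and $a$ is the flux on the edge, or the major part at the vertex, between them.

For a fork with $t_v>0$, bound $t_v$ by $t_{v^+}$ plus two differences $|p-p'|$, and use $w_v\le w_{v^+}/10$. All terms $w_v|p-p'|$ now involve ports at distance $\le hL$. Young's inequality absorbs them in the quadratic sum, with remainders $C\kappa^\alpha hL\,w_v\le Cr_0w_v$. We conclude that
$$
\sum_v w_vt_v\le C_1r_0M(r)+\mathcal N,\qquad\text{hence}\qquad M(r+2C_1r_0)\le\tfrac12M(r)+\mathcal N.
$$
Since $M\le\varepsilon^{-d}$ and $w_v\ge\varepsilon^d$, iteration gives $M(d_0+Cr_0L)=0$.

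Let $d_1$ be the largest displacement on the strand. By (5.2),
$$
d_1\le d_0+Cr_0L\le C\sqrt{r_0\rho}+Cd_1/L.
$$
Thus $d_1\le r_1\doteq C\sqrt{r_0\rho}\le CRL^{-14}$.

**4.** Finally, consider a stalk $e$, with transversal components $y$ at the fork and $y'$ at the anchor. Move both ports onto $e$. By step 3, the value of $g_v$ at the fork increases by at most $2r_1a_e^\alpha$. Therefore
$$
|y-y'|^2/(hL)+|y'|^2/\rho\le Cr_1 .
$$
Both displacements are at most $C\sqrt{r_1hL}\le CRL^{-9/2}\le\Delta$. ∎

## 6 Local minimizers near a pinned tree

Fix a pinned tree $(\Gamma,\mu)$, and set
$$
\Omega\doteq\{\operatorname{dist}(\cdot,\Gamma)<R\}\cup\bigcup_vB(v,4\rho),\qquad 
U\doteq\{\operatorname{dist}(\cdot,\Gamma)<2R\}\cup\bigcup_vB(v,5\rho).
$$
Let $\delta=\varepsilon^A$, with $A$ a large constant. The constants $C$ below, including those in $\varepsilon^{-C}$, do not depend on $A$. Let $\mathcal K$ be the set of plans in $\mathcal{IP}(\mu)$ such that, for all edges $e$,
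$$
W\le\delta\ \text{ on }\Omega^c,\qquad W\le4a_e\ \text{ on }D_e,\qquad W\le\sigma a_e\ \text{ on }D_e\cap\{|y|\ge R\}. \tag{6.1}
$$
We shall minimize $\mathcal E$ on $\mathcal K$ and prove that none of these constraints is active.

**Proposition 6.1.** *The cost $\mathcal E$ has a minimizer $\chi$ on $\mathcal K$, and $\mathcal E(\chi)\le G_*+\mathcal N$.*

**Proof.** Choose $\mathbf P$ with $G(\mathbf P)\le G_*+\tau$. Choose admissible families with costs at most $I_v+\tau$, projected onto $\overline B(v,3\rho)$. Concatenate them with the segments $[P_e,P_e']$ to obtain a plan for $\mu$.

Its multiplicity is at least that of each piece, so its cost is at most $G_*+\mathcal N$. Its multiplicity is at most the sum of those of the pieces, so Propositions 5.1 and 4.3(ii) give (6.1). The constraints are preserved under convergence in $\mathcal{IP}_C$, and the mean length of the paths is bounded by the cost. Theorem 2.1 now provides a minimizer. ∎

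In the rest of this section, $W,\nu,E$ refer to this minimizer. A path is **tame** if it stays in $U$, and **wild** otherwise. Put
$$
\omega\doteq\nu(\Omega^c)/R+\tau\ \le\ \delta^{1-\alpha}E(\Omega^c)/R+\tau. \tag{6.2}
$$
If a maximal arc in $U$ of a wild path meets $\Omega$, it has length $\ge R$ outside $\Omega$. These arcs, and hence the wild paths, have total mass at most $\omega-\tau$. Taking $A$ large, we make $\omega$ smaller than any prescribed power of $\varepsilon$, and we ensure
$$
\varepsilon^{-C}\omega\le\varepsilon E(\Omega^c)+\mathcal N. \tag{6.3}
$$

Fix an edge $e$ with direction $u$, and write $a=a_e$. The lateral boundary of $D_e$ has distance at least $\rho/4$ from $U$, and its two bases cannot be joined within $U\setminus D_e$. A tame path ending downstream of $e$ must therefore cross $D_e$. We call these paths **regular** for $e$; their mass lies in $[a-\omega,a]$. The other tame paths are **foreign**. If they enter $D_e$, they eventually return through its upstream base.

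A tangent $\xi$ is **steep** if its angle with $u$ is at least $1/50$. Otherwise $\dot s\ge1/2$ and $|\dot y|\le\dot s/40$. On $D_e$ define the excess measure
$$
dX_e\doteq a^{\alpha-1}\big[\mathbf 1_{\rm steep}+(1-W/a)_+\big]d\nu .
$$
Given the ports of $e$, let $\ell'=|P_e'-P_e|$, $u'=(P_e'-P_e)/\ell'$ and $t(x)=\langle x-P_e,u'\rangle$. Note that $|t-(s-s_{P_e})|\le R$ on $D_e$. Define
$$
S_e\doteq D_e\cap\{0\le t\le\ell'\},\qquad B_P\doteq D_e\cap\{|y|\le2R,\ |s-s_P|\le11|y-y_P|\},
$$
where $P$ is either port. The set $B_P$ is where the lower bounds for the edge and for the vertex will overlap. A **window** is a set $V=D_e\cap\{|s-s_0|\le40R\}$.

**Proposition 6.2.** *The ports can be chosen so that each port $P$ of $e$ has a window $V_P$, with $|s_P-s_0|\le R$, such that*
$$
a^{\alpha-1}\nu(B_P)\le CX_e(V_P)+\varepsilon^{-C}\omega,\qquad X_e(V_P)\le L^{-1/2}X_e(S_e)+\mathcal N. \tag{6.4}
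$$

**Proof. 1.** Fix a window $V$ in the range allowed for a port. Let $P$ maximize $W$ on $\{|s-s_0|\le R,\ |y|\le R\}$. By (6.1), on $D_e\cap\{|s-s_0|\le R\}$ we have $(a-W)_+\ge\frac12(a-W(P))_+$. The regular paths give this set $\nu$-measure at least $Ra$. Hence
$$
Ra^{\alpha-1}(a-W(P))_+\le2X_e(V). \tag{6.5}
$$

**2.** Let $\gamma$ be an arc in $U$ whose steep part in $V$ has length $b$. Its net progress across $V\cap\{s_1\le s\le s_2\}$ is at most $s_2-s_1$. Its length there is thus at most
$$
2(s_2-s_1)+3b. \tag{6.6}
$$
Let $d_\gamma=\operatorname{dist}(P,\gamma)$. We claim that its length in $B_P$ is at most $C(b+\min\{R,d_\gamma\})$.

Since $B_P\subset\{|s-s_P|\le33R\}$, we may assume $b,d_\gamma<R$. Consider the subarc joining a point $x\in\gamma\cap B_P$ to a point nearest to $P$. It stays in $V$, because leaving and returning would require $b\ge R$. The increments $\bar s,\bar y$ along it therefore satisfy $|\bar y|\le(|\bar s|+b)/40+b$. With $\zeta=|s(x)-s_P|$, this gives
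$$
\zeta\le11\big((\zeta+d_\gamma+b)/40+b+d_\gamma\big).
$$
Hence $\zeta\le C(b+d_\gamma)$, and (6.6) proves the claim.

**3.** We integrate the claim over all paths. Let $b_V$ be the total steep length in $V$. A foreign path reaching $\{s\ge s_0-35R\}$ in $D_e$ has $b\ge R$. Since $B_P\subset\Omega$, the foreign paths and the wild arcs together contribute at most $C(b_V+R\omega)$.

For regular paths, **(J)** gives $\min\{R,d_\gamma\}\le CR(1-J(d_\gamma/\varepsilon))$. Moreover,
$$
\int_{\rm regular}\big(1-J(d_\gamma/\varepsilon)\big)d\theta\le a-W(P)+b_V/R+\omega .
$$
Together with (6.5), this proves the first inequality in (6.4).

**4.** Near each end of $e$, take disjoint windows $V_1,\dots,V_n$ in the allowed range, with $n\ge cL^2$, ordered away from the vertex. If
$$
X_e(V_j)\le L^{-1/2}\sum_{i>j}X_e(V_i)
$$
for some $j<n$, choose $V_j$. The later windows then lie in $S_e$. Otherwise the tail sums decrease geometrically, and
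$$
X_e(V_n)\le(1+L^{-1/2})^{1-n}\varepsilon^{-C}=\mathcal N.
$$
In that case choose $V_n$. ∎

Fix these ports $\mathbf P$. Let $o(t)$ be the mass of the foreign paths reaching level $t$ in $D_e$. On $S_e$ we have
$$
W\le F(t)\doteq a+o(t-\lambda)+\omega,\qquad\text{and}\qquad Ra^{\alpha-1}o(-\lambda)\le X_e(V_{P_e}). \tag{6.7}
$$
Define two further measures on $S_e$:
$$
dE_e^0\doteq F(t)^{\alpha-1}\langle\xi,u'\rangle_+\,d\nu,\qquad dY_e\doteq a^{\alpha-1}(1-\langle\xi,u'\rangle)\,d\nu .
$$

**Proposition 6.3.** *One has $E-E_e^0\ge c(X_e+Y_e)$ on $S_e$. Moreover,*
$$
E_e^0(S_e)\ge a^\alpha\ell'-X_e(V_{P_e})-\varepsilon^{-C}\omega .
$$

**Proof.** The density of $E-E_e^0$ is at least $W^{\alpha-1}(1-\langle\xi,u'\rangle_+)$, and also at least $(W^{\alpha-1}-a^{\alpha-1})_+$. Since $W\le4a$ and $|u'-u|\le CR/h$, the first statement follows.

The level $t$ is crossed forward by paths of mass at least $a-\omega+o(t)$. Hence
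$$
E_e^0(S_e)\ge\int_0^{\ell'}\Big[F^\alpha-F^{\alpha-1}\big(2\omega+o(t-\lambda)-o(t)\big)\Big]dt\ge a^\alpha\ell'-a^{\alpha-1}\big(4\omega+\lambda\, o(-\lambda)\big).
$$
We conclude by (6.7). ∎

Next we construct a contraction at each vertex $v$. Let $\mathcal C_v\subset\overline B(v,3\rho)$ be the intersection of all closed balls of radius $50\rho$ containing $v$ and its ports. Let $\Pi$ be the projection onto this convex set.

For a port $P$ at $v$, let $u_P$ be the unit vector pointing from $v$ along its edge. If $n$ is a unit vector with $|n-u_P|\le1/10$, every other defining point $z$ satisfies
$$
\langle n,P-z\rangle\ge\rho/4\ge|P-z|^2/(100\rho).
$$
Thus $\mathcal C_v\subset\overline B(P-50\rho n,50\rho)$, and
$$
\Pi(P+tn)=P\qquad\text{for all }t\ge0. \tag{6.8}
$$
If $p,p'\in\mathcal C_v$, the ball of radius $|p-p'|^2/(400\rho)$ about their midpoint lies in $\mathcal C_v$. Testing the projection inequality with this ball gives
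$$
|\Pi x-\Pi x'|\le\Big(1+\frac{\operatorname{dist}(x,\mathcal C_v)}{200\rho}\Big)^{-1}|x-x'|.
$$

Far from $v$ we modify $\Pi$ so that its values lie on the star $\bigcup_P[v,P]$. Let $\psi_P:S^{d-1}\to[0,1]$ be a Lipschitz cutoff, equal to 1 within distance $1/20$ of $u_P$ and to 0 beyond distance $1/10$. Let $\phi$ increase linearly from 0 at $|x-v|=H/2$ to 1 at $|x-v|=H$, and be constant elsewhere. Set
$$
\Phi_v(x)\doteq(1-\phi)\,\Pi x+\phi\,\Big[v+\sum_P\psi_P\Big(\frac{x-v}{|x-v|}\Big)(P-v)\Big].
$$
Outside $B(v,H/2)$ its local Lipschitz constant is at most $C\rho/H$. In particular, $\Phi_v$ is 1-Lipschitz.

Put $\Lambda_v(x)=0$ if $x\notin B(v,2H)$ or if $\Phi_v(x)$ is a port. Otherwise put
$$
\Lambda_v(x)\doteq1-c\min\{1,\operatorname{dist}(x,\mathcal C_v)/\rho\}.
$$
Inside $B(v,2H)$, the map $\Phi_v$ multiplies the speed of a curve by at most $\Lambda_v$, almost everywhere.

**Proposition 6.4.** *There are admissible families $\eta_v$ and numbers $m_v,z_v\ge0$ such that*
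$$
(1+z_v)^{-2}\mathcal E(\eta_v)\le\int\Lambda_v\,dE+C\rho\, m_v^\alpha+\mathcal N, \tag{6.9}
$$
$$
W(x)\le(1+z_v)\,W(\Phi_v(x),\eta_v)\qquad\text{for }x\in B(v,4\rho), \tag{6.10}
$$
$$
\sum_v\rho\,\big(m_v^\alpha+a_1(v)^\alpha z_v\big)\le\frac CL\Big(E(\Omega^c)+\sum_eX_e(S_e)\Big)+\mathcal N. \tag{6.11}
$$

**Proof. 1.** Let $Z$ consist of the points with $H\le|x-v|\le2H$ whose direction from $v$ differs from every $u_P$ by at least $1/20$. On the rest of this annulus, the values of $\Phi_v$ are ports. The $cH$-neighborhood $Z^+$ of $Z$ lies in $\Omega^c$, and these neighborhoods are disjoint for different vertices.

Set $m_v\doteq\sup_ZW+\nu(Z)/H\le\delta+\omega$. Apply Proposition 4.2 to the closed $\lambda$-neighborhood of $Z$, and use $\nu(Z)\le E(Z)\sup_ZW^{1-\alpha}$. This gives
$$
m_v^\alpha\le CE(Z^+)/H+\mathcal N. \tag{6.12}
$$
By the coarea formula, choose $r\in[3H/2,2H]$ so that, counted with mass, the paths hit $\partial B(v,r)\cap Z$ at most $Cm_v$ times and $\partial B(v,r)\setminus\Omega$ at most $C\omega$ times.

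**2.** Restrict $\Phi_v$ to $\overline B(v,r)$. Extend it continuously to $\overline B(v,r)\cup\overline U$ by giving each branch outside the ball the value of the corresponding port. Form a family $\eta$ from four collections.

- The images of the tame paths meeting $B(v,r)$.
- The images of the maximal arcs of wild paths in $B(v,r)\cup U$ which meet $B(v,r)$. Each such arc meets $\Omega$ or hits $\partial B(v,r)\setminus\Omega$, so their mass is at most $C\omega$. At each endpoint lying in $Z$, prolong the image along the star to $P_0$.
- A loop from $P_0$ covering the star, of mass $m_v$ and length at most $C\rho$.
- A loop from $P_0$, of mass $2\tau$ and length at most $\varepsilon^{-C}$, passing within $c_1\varepsilon$ of every point of $\overline B(v,3\rho)$.

We have $W(\Phi_v(x),\eta)\ge W(x)$ on $B(v,r-\lambda)$, since the last loop compensates for the discarded parts of the paths. The same holds on $Z$, thanks to the first loop. At all other points of $B(v,r)$, the value of $\Phi_v$ is a port. The prolongations and the loops cost at most $C\rho m_v^\alpha+\mathcal N$. Thus $\mathcal E(\eta)$ is bounded by the right side of (6.9).

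**3.** All endpoints of $\eta$ lie in $\{P_0,P_1,P_2\}$. For $i=1,2$, tame paths supply curves from $P_0$ to $P_i$ with mass in $[a_i-\omega,a_i]$. One of these curves, $\gamma_i$, satisfies
$$
\int_{\gamma_i}W(\cdot,\eta)^{\alpha-1}\le2\mathcal E(\eta)/a_i.
$$
Paths which are foreign for the incoming edge supply loops at $P_0$, of some mass $o_v$. At the root, $o_v=0$. The remaining curves have mass at most $C\omega+m_v$.

Fill the missing masses with copies of $\gamma_1,\gamma_2$. Prolong every extra curve, using $\gamma_1,\gamma_2$ and their reverses, so that it runs from $P_0$ to $P_1$. Loops at $P_0$ need only $\gamma_1$. Finally, rescale the weights of the enlarged major class to total mass $a_1$. The resulting family $\eta_v$ is admissible. It satisfies (6.9) and (6.10), with
$$
z_v=Co_v/a_1+\varepsilon^{-C}(\omega+m_v).
$$
Each path counted in $o_v$ has steep length at least $h/2$ in $S_e$, where $e$ is the incoming edge. Hence $\rho a_1^{\alpha-1}o_v\le C(\rho/h)X_e(S_e)$. For $A$ large, $\varepsilon^{-C}m_v\le m_v^\alpha$. Now (6.3) and (6.12) give (6.11). ∎

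**Theorem 6.5.** *Assume* **(J)**, *and let $\varepsilon>0$ be sufficiently small, depending only on $d,\alpha,J$. Every pinned tree $(\Gamma,\mu)$ admits a robust local minimizer $\chi\in\mathcal{IP}(\mu)$ satisfying (6.1) and*
$$
\mathcal E(\chi)=\big(1+O(L^{-2})\big)\sum_ea_e^\alpha\ell_e .
$$

**Proof. 1.** Let $\chi$ be the minimizer on $\mathcal K$. Put $N_e=S_e\cap\{|y|\le2R\}$, $N=\bigcup N_e$, $\mathcal C=\bigcup\mathcal C_v$, and
$$
\mathcal G\doteq\sum_e(X_e+Y_e)(S_e)+E(\Omega^c)+\int_{N^c}\min\{1,\operatorname{dist}(x,\mathcal C)/\rho\}\,dE .
$$
We claim that
$$
\sum_eE_e^0(S_e)+\sum_v\int\Lambda_v\,dE+c\,\mathcal G\ \le\ \mathcal E(\chi)+C\sum_e\sum_{P\in\{P_e,P_e'\}}a_e^{\alpha-1}\nu(B_P). \tag{6.13}
$$
We compare densities. The supports of the $\Lambda_v$ are disjoint, and $N_e$ meets no other cylinder.

On $N_e$, outside the sets $B_P$, all $\Lambda_v$ vanish by (6.8) and the definition of $\Phi_v$. Here we use Proposition 6.3, together with $E_e^0\le\sigma^{1-\alpha}E$ on $\Omega^c$.

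On $N_e\cap B_P\subset\Omega$ we use $\Lambda_v\le1$. The other terms on the left are bounded by $Ca_e^{\alpha-1}\nu$.

Outside $N$, we have $1-\sum\Lambda_v\ge c\min\{1,\operatorname{dist}(\cdot,\mathcal C)/\rho\}$, which controls the last two terms of $\mathcal G$. If $x\in S_e\setminus N_e$, apply (6.8) with $n$ parallel to $u'+\frac1{20}\frac{x-P_e}{|x-P_e|}$, and similarly at $P_e'$. This gives $\operatorname{dist}(x,\mathcal C)\ge R/21$, so a fraction $cL^{-2}$ of the energy is available. On the other hand, (6.1) gives
$$
E_e^0+X_e+Y_e\le C\sigma^{1-\alpha}E=CL^{-3}E\qquad\text{on }S_e\setminus N_e.
$$
At most three cylinders overlap, so (6.13) follows.

**2.** By (6.9) and $I_v\le C\rho a_1^\alpha$,
$$
\int\Lambda_v\,dE\ge I_v-C\rho(m_v^\alpha+a_1^\alpha z_v)-\mathcal N .
$$
Insert this and Proposition 6.3 into (6.13). Using (6.3), (6.4) and (6.11), we obtain
$$
G(\mathbf P)+(c-CL^{-1/2})\,\mathcal G-\mathcal N\le\mathcal E(\chi)\le G_*+\mathcal N .
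$$
Hence $\mathcal G$, $G(\mathbf P)-G_*$ and $\mathcal E(\chi)-G_*$ are negligible. So are all the error terms, including $\omega$, $m_v$, $z_v$, $o(-\lambda)$ and $\nu(B_P)$.

Returning to (6.13), we find $\int\Lambda_v\,dE\le I_v+\mathcal N$ for each $v$, and thus $\mathcal E(\eta_v)\le I_v+\mathcal N$. By Proposition 5.1, all displacements are at most $\Delta$.

**3.** Let $f$ be the distance from $\mathcal C\cup\bigcup_e[P_e,P_e']$. The paths reaching $\{f\ge\lambda\}$ have mass at most
$$
\frac2\lambda\int_{\{\lambda/2\le f\le\lambda\}}|\partial_\xi f|\,d\nu ,
$$
where $\partial_\xi f$ is the derivative along the path. The contributions of $N^c$ and of the sets $B_P$ are negligible by step 2, since $\nu\le E$.

On the remaining part of $N_e$, (6.8) shows that $f$ is the distance from the line through the two ports. There $|\partial_\xi f|^2\le2(1-\langle\xi,u'\rangle)$. By the Cauchy–Schwarz inequality and the bound on $Y_e$, this contribution is negligible too. Therefore $W$ is negligible on $\{f\ge2\lambda\}$, a set containing $\Omega^c$.

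**4.** Let $x\in D_e$ with $f(x)<2\lambda$. If $x$ is within $2\lambda$ of some $\mathcal C_v$, apply (6.10) and Proposition 4.3(ii) with $x'=\Phi_v(x)$. We get $W(x)\le3a_e$, and $W(x)\le\frac34\sigma a_e$ when $|y|\ge R$. Otherwise $x\in S_e$ and $|y|<R$, so (6.7) gives $W(x)\le2a_e$.

All bounds in (6.1) thus hold with an extra factor $3/4$. Every plan for $\mu$ whose multiplicity is uniformly close enough to $W$ belongs to $\mathcal K$. Hence $\chi$ is a robust local minimizer. Its cost is given by step 2 and (5.1). ∎

## 7 Expensive and numerous local minimizers

Both examples are built on a comb. Let $h_0=Kh$, with $K$ a large constant. Order the coordinate vectors as $(u_1,\dots,u_d)=(\mathbf e_3,\dots,\mathbf e_d,\mathbf e_1,\mathbf e_2)$.

A straight strand of generation $j$, with base point $b$, has the following vertices:

- forks at $b+(1+ih_0)u_j$, for $1\le i\le n_j$;
- a pin at distance $h_0/2$ after each fork;
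- a final anchor at $b+(1+(n_j+1)h_0)u_j$.

The first strand starts at $b=0$. Each fork $b$ of generation $j<d$ has a stalk ending at an anchor $b+h_0u_{j+1}$. The next strand starts at this anchor and has base point $b$. The last generation will be specified separately in each example.

Masses are assigned from the last generation backward. Suppose $f$ bounds the flux on the strands of generation $j+1$. Give their initial anchors mass $f/\kappa$, so that each stalk carries at most $f'=2f/\kappa$. In generation $j$, give the pins mass $10^{1/\alpha}f'$ and the final anchors mass $10^{1/\alpha}n_jf'/\kappa$. The flux in that generation is then at most $Cn_jf/\kappa^2$. At every final anchor, split the mass so that $a_2=\kappa a_1$. Give the root $\kappa$ times the mass of the final anchor of the first strand.

At the end, normalize the total mass to 1 and shrink the tree by the factor $3d$. The final anchor of the first strand carries mass $1-O(\kappa)$ at distance at least $1/(3d)$ from the origin. Thus $\mu\in\mathcal M$.

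**Theorem 7.1.** *Let $d\ge2$ and $0<\alpha<1$, and assume* **(J)**. *For every sufficiently small $\varepsilon$ there are a finitely supported $\mu\in\mathcal M$ and a robust local minimizer $\chi\in\mathcal{IP}(\mu)$ with*
$$
\mathcal E(\chi)\ge|\ln\varepsilon|^{-C}\,\varepsilon^{-\beta}\,\mathcal I_\varepsilon(\mu).
$$
*Consequently (1.1) holds, also when $\mathcal R(\varepsilon)$ is restricted to robust local minimizers.*

**Proof. 1.** Assume first $\alpha\ge1/2$. Set
$$
m=(h_0L^2)^{1/\alpha},\qquad q=\lceil mh_0^{-2}\rceil,\qquad T=1/(qh_0).
$$
Since $\alpha<1$, we have $qh_0\to0$. Take $n_j=\lfloor1/h_0\rfloor$ for $j\le d-2$, and $n_{d-1}=q$.

The last strands start at points $(1+ih_0,h_0,z)$, with $1\le i\le q$ and $z\in\mathbb R^{d-2}$. Keeping $z$ fixed, let them be polygons inscribed in the interleaved spirals
$$
t\ \mapsto\ (1+ih_0+qh_0t)(\cos t,\sin t)+(0,h_0),\qquad0\le t\le T,
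$$
with vertices at the multiples of $h_0$. Each interior vertex is a pin of mass $m$. The last vertex is an anchor of mass 1.

**2.** A spiral has at most $T/h_0\le1/m$ pins, so its flux lies in $[1,2]$. Its deflections are at most $Ch_0\le L^{-1}(m/2)^\alpha$. Its initial direction differs from that of its stalk by $O(qh_0)$.

Neighboring spiral arcs are nearly circular and have radial distance at least $h_0$. Their parent strand ends at $x_1=1+(q+1)h_0$, whereas after one turn they pass beyond $x_1=1+(6q+1)h_0$. Disjoint edges therefore have distance at least $ch_0$. For $K$ large, (T1) holds after shrinking.

There are $n=\prod_{j<d} n_j$ spirals, and the total mass before normalization is at most $L^Cn$. Up to powers of $L$,
$$
m\approx\varepsilon^{1/\alpha},\qquad n\approx\varepsilon^{1/\alpha-d},\qquad T\approx\varepsilon^{1-1/\alpha}.
$$
In particular, all normalized minor parts are at least $L^{-C}\varepsilon^d\ge\varepsilon^{d/\alpha}$. The tree is thus pinned. Theorem 6.5 gives a robust local minimizer with
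$$
\mathcal E(\chi)\ge c\,nT(L^Cn)^{-\alpha}\ge L^{-C}\varepsilon^{-d(1-\alpha)}. \tag{7.1}
$$

**3.** To bound the global minimum we use the dyadic construction of [11]. Consider a measure of mass $M$ in the unit ball whose atoms are $h$-separated. Join the center of each dyadic cube to those of its children. Stop at side length comparable to $h$, when each cube contains at most one atom, and join the centers to the atoms. By Hölder's inequality, level $j$ costs at most $CM^\alpha2^{-j(1-d(1-\alpha))}$. The total unmollified cost is at most
$$
CM^\alpha L\max\{1,h^{1-d(1-\alpha)}\}. \tag{7.2}
$$
Dividing (7.1) by (7.2), with $M=1$, proves the theorem for $\alpha\ge1/2$.

**4.** If $\alpha<1/2$, then $\beta=1$. Perform the two-dimensional construction in a plane of $\mathbb R^d$. Now $q=n=1$, the normalized minor parts are at least $L^{-C}\varepsilon^{1/\alpha}$, and the tree is again pinned. Theorem 6.5 gives $\mathcal E(\chi)\ge L^{-C}/\varepsilon$.

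The pins of the spiral have total mass at most $mh_0^{-2}$. By (7.2) in dimension two, they can be irrigated at cost $CLm^\alpha/h\le CL^3$. The remaining atoms are bounded in number and cost at most $C$. Hence $\mathcal I_\varepsilon(\mu)\le CL^3$. ∎

**Theorem 7.2.** *Under the same assumptions, for every sufficiently small $\varepsilon$ there is a finitely supported $\mu\in\mathcal M$ with at least $\exp(\varepsilon^{-d}|\ln\varepsilon|^{-C})$ robust local minimizers, whose multiplicity functions are pairwise distinct.*

**Proof. 1.** Take $n_j=\lfloor1/h_0\rfloor$ for all $j\le d$, with straight strands also in generation $d$. Group the last strands into adjacent pairs with a common parent. An unpaired strand receives no forks.

In each pair, place a unit mass midway between corresponding fork positions. Make it an anchor, joined by a stalk to either one of the two strands. The unused position is not a vertex. Give all pins of this generation mass $10^{1/\alpha}$, and the final anchors mass $10^{1/\alpha}n_d/\kappa$. Assign the upstream masses using a flux bound common to all choices.

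There are at least $ch^{-d}$ independent binary choices. They produce pinned trees with the same measure $\mu$, and Theorem 6.5 applies to each.

**2.** Suppose that one multiplicity function satisfies (6.1) for two of these trees. Choose an atom $v$ which they attach differently. Then $W\le\delta$ on the whole shell $\{4\rho\le|x-v|\le5\rho\}$. The paths ending at $v$ cost at least $\rho\,\varepsilon^{d/\alpha}\delta^{\alpha-1}$. For $A$ large, this contradicts the cost bound in Theorem 6.5 and (5.1). ∎

**Remark 7.3.** These are worst-case results. They do not determine which local minimizer is reached when one starts from straight lines and decreases $\varepsilon$ in stages, as in the simulations of [3]. They also do not cover the time-averaged multiplicity of [3, Section 5], on which those simulations are based. Whether the logarithmic factor in (1.1) can be removed remains open.
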